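# THE BEST CONVERGENCE RATIO OF RELAXATION METHODS WITH MODIFIED GRADIENTS

Claude

*Autonomous unpublished manuscript*

A relaxation method raises a concave function to a known target value through evaluation points that never move away from the solution set. We show that deterministic methods of this kind can converge linearly with a ratio depending only on the dimension $n$, and that the best such ratio is $1-\exp(-n^{\Theta(1)})$, whatever directions, steps and memory are used. Without the distance requirement it is $1-\Theta(1/n)$. The negative part follows from a lower bound of $\sqrt n\,L^{3/2}/\log^{12}L$ evaluations for relative accuracy $e^{-L}$, valid for large $L$ and $C\log^5L\le n\le L$.

## 1. Introduction

Let $c_k\in\mathbf R$ and $\mu_k\in\mathbf R^n$ $(k=1,\dots,K)$, with $K$ arbitrarily large, and consider

P. 1
$$\max_\pi\ w(\pi),\qquad w(\pi)=\min_k\{c_k+\pi\cdot\mu_k\}.$$

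The data are accessible only through *evaluations*. An evaluation at $\pi$ returns the first pair $(c_k,\mu_k)$ that attains the minimum. An attainable target $\bar w$ is known. We call $f=\bar w-w$ the *gap* and put $P=\{\pi:f(\pi)\le0\}$.

The methods of Agmon [1], Motzkin and Schoenberg [17], Polyak [20], and Held and Karp [11] have the form

$$\pi^0=0,\qquad \pi^{m+1}=\pi^m+t_ms^m,\tag{1}$$

where $s^m$ is the gradient $\mu^m$ returned at $\pi^m$. With suitable steps they satisfy

$$\operatorname{dist}(\pi^{m+1},P)\le\operatorname{dist}(\pi^m,P).\tag{2}$$

Their convergence is linear, but the ratio depends on the angles of the problem, and the number of steps can be exponential in the length of the data [10].

Camerini, Fratta and Maffioli [6] proposed the direction $s^m=\mu^m+\beta_ms^{m-1}$. They proved that it retains (2) and points towards the solutions at least as well as $\mu^m$. Later methods retain (2), for a fixed attainable target, while making fuller use of past gradients [5, 9, 13, 14]. Their published worst-case bounds are polynomial in $1/\varepsilon$ or depend on a condition number. The polynomial relaxation-type algorithm of Chubanov [7] works on an explicitly given system, which is a different model.

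The comparison in [6] concerns a single step. This paper asks how much can be gained over a whole run by *any* modification that retains (2).

Let $\mathcal C(n,G,R)$ be the class of problems with all $\|\mu_k\|\le G$ and $\operatorname{dist}(0,P)\le R$. A *relaxation method* is a deterministic rule whose successive evaluation points $\pi^0=0,\pi^1,\dots$ satisfy (2) on every problem of the class. It may know $n,G,R,\bar w$ and the required gap $\varepsilon$. Its memory and its computation between evaluations are unlimited. Put

$$L=\log(GR/\varepsilon),\qquad GR/\varepsilon\ge2.$$

Let $\tau(n)$ be the infimum of the numbers $\tau$ such that, for all $G,R,\varepsilon$, some relaxation method always evaluates a point of gap at most $\varepsilon$ within $\tau L$ evaluations. Thus $e^{-1/\tau(n)}$ is the best ratio that does not depend on the geometry of the problem.

If (2) is dropped, the corresponding constant is $\Theta(n)$ [18]; see [19] for a recent account with inexpensive iterations. The ellipsoid method gives $O(n^2)$. We prove that, for large $n$,

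$$\exp(c\,n^{1/5})\le\tau(n)\le\exp(Cn^2\log n).\tag{3}$$

To our knowledge, neither the finiteness of $\tau(n)$ nor a lower bound beyond $\Omega(n)$ has been published. Lower bounds such as [4] restrict memory, which is free here.

Section 2 gives the lower bound and Section 3 the method. Throughout, $c$ and $C$ are positive absolute constants, logarithms are natural, and $B(x,r)$ is a closed Euclidean ball.

## 2. Properties of relaxation sequences

We write the answer at $\pi^i$ as an affine function $a_i\le f$ with $a_i(\pi^i)=f(\pi^i)$, and put

$$S_m=\{z:a_i(z)\le0,\ i=0,\dots,m\}.$$

**Lemma 1.** *If a relaxation method has found positive gaps at $\pi^0,\dots,\pi^m$, then*

$$\|\pi^{m+1}-z\|\le\|\pi^m-z\|\quad\text{for all }z\in S_m\cap B(0,R).\tag{4}$$

**Lemma 2.** *Let $N$ be large, $\kappa=8(\log N)/N$ and $\lambda=1+\kappa$. There are $A=\Theta(\log^2N)$, $D=\Theta(\log^5N)$, a unit vector $o\in\mathbf R^D$ and $z_0,\dots,z_N\in\mathbf R^D$ such that, with $g_j=z_{j+1}-\lambda z_j$,*

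$$o\cdot z_i=1,\quad\|z_i\|^2\le A,\quad\|g_j\|^2\le\kappa A,\quad|g_j\cdot z_i|\le\kappa A\quad\text{for all }i,j,\tag{5}$$

$$g_j\cdot z_i\ge\kappa\quad\text{for }i>j.\tag{6}$$

With these numbers, put

$$T=\left\lfloor\frac1{32\kappa A}\right\rfloor=\Theta\!\left(\frac N{\log^3N}\right),\qquad\alpha=\frac12\sqrt{\frac\kappa A}=\Theta\!\left(\frac1{\sqrt{N\log N}}\right).$$

**Lemma 3.** *Let $Y$ be a $D$-dimensional subspace and $\theta\perp Y$ a unit vector. Vectors $v^1,\dots,v^T$ are presented one at a time, with $v^1\perp Y$, $r=-\theta\cdot v^1>0$ and $\|v^i\|\le Nr$. There is a rule answering each $v^i$ by a vector $b^i$, $\|b^i\|\le1$, such that*

$$b^i\cdot v^i<-\kappa r/4,\tag{7}$$

$$b^i\cdot v\ge0\quad\text{whenever }\|\operatorname{proj}_Yv\|\le\alpha\,\theta\cdot v,\tag{8}$$

*provided that every move satisfies*

$$\zeta\cdot(v^{i+1}-v^i)\ge-r/(4T)\tag{9}$$

*for all $\zeta\in Y-\theta$ with $\|\zeta\|\le\log^2N$ and $b^1\cdot\zeta\ge0,\dots,b^i\cdot\zeta\ge0$.*

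**Theorem 1.** *Let $L$ be sufficiently large and $C\log^5L\le n\le L$. For every relaxation method there is a problem in $\mathcal C(n,G,R)$ on which the gap exceeds $\varepsilon$ at each of the first*

$$\sqrt n\,L^{3/2}/\log^{12}L\tag{10}$$

*evaluation points. This holds even if (2) is required only on problems with a unique maximizer and $\bar w=\max w$.*

**Proofs.** See the Appendix.

Lemma 1 relates the class to modified gradients. If (4) holds on all of $S_m$, as it must when no bound $R$ is imposed, then $(\pi^{m+1}-\pi^m)\cdot z$ is bounded below on $S_m$. By Farkas' lemma, the step is a nonnegative combination of $\mu^0,\dots,\mu^m$. Theorem 1 therefore covers every choice of weights compatible with (2), in particular the policies for which (2) is proved in [6].

The direction of [6] is meant to cancel components that alternate between consecutive gradients. The vectors $g_j$ of Lemma 2 alternate on all time scales at once, yet need only polylogarithmic dimension. Their construction is related to Assouad's snowflake embedding [3] and uses random sampling of frequencies as in [21]. Lemma 3 turns them into a trap that detains the method for $T$ evaluations.

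One trap proves nothing new, since its $T$ constraints use about $T$ orders of magnitude of the gap. The gain comes from using the same orders of magnitude many times. For this, each new trap must have been invisible at all earlier points. The adversary arranges it by leading the method through a narrow corridor, which consumes only about $\sqrt{T/n}$ orders of magnitude.

Up to logarithms, (10) exceeds the unrestricted optimum $nL$ by the factor $\sqrt{L/n}$. For $L=n^4$ and large $n$, every relaxation method needs more evaluations in the worst case than the ellipsoid method.

## 3. A relaxation method with a ratio depending only on the dimension

For a closed convex set $Q$ with nonempty interior, a point $a$ and $t>0$, put

$$F(a;Q)=-\log\int_Qe^{-\|x-a\|^2/2t^2}\,dx.$$

Let $y(a;Q)$ be the mean of the probability density on $Q$ proportional to this integrand. Set

$$\eta=10^{-3},\qquad M=(10n)^{3n},\qquad\Gamma=M^{10}.$$

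The method stops when it evaluates a point of $P$. Until then it follows three rules.

(a) *Epochs.* The method keeps an evaluated point $p$, the *pivot*, initially $\pi^0$. Using all answers received so far, it maintains

$$S=\{z:a_i(z)\le0\text{ for all }i\},\qquad Q=\{z:a_i(z)\le(1-\eta)f(p)\text{ for all }i\}.$$

Both sets only decrease. At the start of an epoch it fixes $h=\operatorname{dist}(p,S)$. The epoch ends when an evaluated point has gap at most $(1-\eta)f(p)$, and that point becomes the pivot. Failing this, the epoch ends with the same pivot as soon as $\operatorname{dist}(p,S)\ge2h$.

(b) *Steps.* A step with parameter $t$ from the evaluated point $x$ leads to $y=y(a;Q)$. Here $a$ is obtained by moving $x$ a distance $d=4nt^2/h$ towards its projection on $S$. Only $y$ is evaluated.

(c) *Choice of $t$.* The first step of an epoch has $t=h/M^3$. The remaining steps are governed by a *call* of radius $h/30$, defined recursively.

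A call of radius $\rho$ has as its *centre* $x_*$ the point just computed and not yet evaluated. It performs $M^3$ *runs*. Then it makes calls of radius $\rho/M$, its *children*, one after another. It terminates, together with all calls nested in it, when a computed point is at distance at least $\rho$ from $x_*$ or the epoch ends.

At the start of a run, let $H=Q\cap B(x_*,2\rho)$. By John's theorem [12] there are a point $z$ and an ellipsoid $E$ centred at $0$ with $z+E\subset H\subset z+nE$. Choose $i\in\{1,\dots,n+1\}$ so that, for $t=\rho\Gamma^{-2i}$, no semi-axis of $E$ lies in $(t/\Gamma,\Gamma t)$. This is possible because the $n+1$ intervals are disjoint. The run consists of $U=\rho^2/(M^6t^2)$ steps with this $t$.

**Lemma 4.** *Let $y=y(a;Q)$.*

(i) *$(y-a)\cdot(y-z)\le nt^2$ for all $z\in Q$.*

(ii) *$\|\nabla_aF(a;Q)\|\le2\sqrt n/t$ if $\operatorname{dist}(a,Q)\le t$.*

(iii) *Intersecting $Q$ with a half-space whose boundary contains $y$ increases $F(a;Q)$ by at least $0.4$.*

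**Lemma 5.** *A run that is completed without termination of its call reduces the volume of $Q\cap B(x_*,2\rho)$ by at least one half.*

**Lemma 6.** *A call of radius $\rho$ has at most $M^2/2$ children. The sum of $4nt^2$ over its steps, including those of nested calls, is at most $8n\rho^2/M^3$.*

**Theorem 2.** *Every step of the method* (a)–(c) *strictly decreases the distance to every point of $P$. On every problem in $\mathcal C(n,G,R)$ it evaluates a point of gap at most $\varepsilon$ within*

$$\exp\big(Cn^2\log(2n)\big)\,L$$

*evaluations. The method does not use $G$, $R$ or $\varepsilon$.*

**Proofs.** See the Appendix.

Moving to a mean makes every evaluation a central cut, but it may increase squared distances to the solutions by $2nt^2$. The preliminary move towards $S$ pays for this. Lemma 6 keeps the total payment small however long an epoch lasts. Its proof adapts the argument of Manselli and Pucci [16] on the length of steepest descent curves. The separation of long and short axes in Lemma 5 is similar to a device in [2].

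Theorem 2 gives the upper bound in (3). For the lower bound, apply Theorem 1 with $L=\exp((n/C)^{1/5})$, which exceeds $n$ when $n$ is large. This yields $\tau(n)\ge\sqrt L/\log^{12}L$.

## 4. Conclusions

Modifying the gradient can remove the geometry of the problem from the convergence ratio of a relaxation method. It cannot produce a bound of the form $\operatorname{poly}(n)\log(GR/\varepsilon)$, because the distance requirement (2) itself forbids one.

These results count evaluations by deterministic methods. The method of Section 3 uses exact integrals and is not proposed for computation. Theorem 1 does not exclude bounds polynomial in $n$ and of higher degree in $L$. Its examples have gradients of widely different lengths, so it says nothing about typical traveling salesman duals. We have not determined the exact power of $n$ in (3), or the effect of randomization.

## Appendix

**Proof of Lemma 1.** Consider the problem with gap

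$$\max\{a_0(\pi),\dots,a_m(\pi),\ \delta\|\pi-z\|_\infty\},$$

its pieces being listed in an order compatible with the answers given. For small $\delta>0$ it belongs to the class and gives the same answers at $\pi^0,\dots,\pi^m$. The method therefore produces the same $\pi^{m+1}$. In this problem $\bar w=\max w$ and $P=\{z\}$, so (2) is (4). ∎

**Proof of Lemma 2.** Let $\Omega$ be the set of $2N$-th roots of unity other than $1$. Expand $1/(1-\lambda\bar\xi)=-\sum_{m\ge1}(\xi/\lambda)^m$, sum over all $2N$-th roots, and remove the term $\xi=1$. For $0\le l\le N$ this gives

$$\sum_{\xi\in\Omega}\frac{\xi^l}{1-\lambda\bar\xi}=\frac1\kappa-\frac{2N\lambda^l}{\lambda^{2N}-1}\ge\frac1{2\kappa},$$

since $\lambda^N\ge N^7$. Also $|1-\lambda\xi|\ge\max(\kappa,|1-\xi|)$, so

$$\Sigma=\sum_{\xi\in\Omega}|1-\lambda\xi|^{-1}=O(N\log N).$$

Draw $\xi_1,\dots,\xi_q\in\Omega$ independently with probabilities $1/(\Sigma|1-\lambda\xi|)$, and put

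$$X(l)=\frac\Sigma q\sum_{k=1}^q\operatorname{Re}\frac{\xi_k^l(1-\lambda\xi_k)}{|1-\lambda\xi_k|}.$$

This is an average of independent variables bounded by $\Sigma$ in absolute value. For $0\le l\le N$ its mean is at least $1/(2\kappa)$. By Hoeffding's inequality, it is below $1/(4\kappa)$ with probability at most $\exp(-q/(32\kappa^2\Sigma^2))$. Hence, with $q=\Theta(\log^5N)$, some choice has $X(l)\ge1/(4\kappa)$ for all these $l$.

In $\mathbf R\times\mathbf C^q=\mathbf R^D$ let $o=(1,0)$ and

$$z_j=\Big(1,\ \big(\sqrt{8\kappa^2\Sigma/q}\;\xi_k^j\,|1-\lambda\xi_k|^{-1/2}\big)_{k\le q}\Big).$$

Direct computation, using $\kappa\le|1-\lambda\xi|=|\xi-\lambda|\le3$, gives

$$g_j\cdot z_i=-\kappa+8\kappa^2X(i-j-1),\qquad\|z_j\|^2\le1+8\kappa\Sigma,\qquad\|g_j\|^2\le\kappa^2+24\kappa^2\Sigma.$$

Thus (5) and (6) hold for any $A\ge1+24\kappa\Sigma$. ∎

**Proof of Lemma 3.** Place the vectors of Lemma 2 in $Y$ and put

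$$\zeta_j=z_j-\theta,\qquad W_j=\zeta_{j+1}-\lambda\zeta_j=g_j+\kappa\theta,\qquad W'_j=W_j+4\kappa A\,o.$$

The answers will be among the $W_j$ and $W_j'$. These have component $\kappa$ along $\theta$ and a component in $Y$ of norm at most $2\sqrt{\kappa A}$. So they have norm at most $1$ and satisfy (8).

By (5) and (6), $W_l\cdot\zeta_j\ge0$ for $l<j$, and $W_l\cdot o=-\kappa$. Moreover $W'_l\cdot\zeta_j\ge2\kappa A$ for all $l,j$, and $W'_l\cdot o\le4\kappa A$. Hence $\zeta_j$ and $\zeta_j-o/2$ have nonnegative products with every $W_l$, $l<j$, and every $W'_l$. Their norms are at most $\log^2N$.

The rule keeps an index $j$, initially $0$. On receiving $v$, it increases $j$ as long as $W_j\cdot v\ge-\kappa r/4$. Then, if $W'_j\cdot v<-\kappa r/4$, it answers $W'_j$. Otherwise it answers $W_j$, increases $j$ by one, and records the *charge* $4\kappa A\max(0,o\cdot v)$. In both cases (7) holds. It remains to show that $j$ never reaches $N$.

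Let $\Phi=\zeta_j\cdot v$ for the current $j$ and $v$, and let

$$I=\Phi+(\text{sum of the charges})+(\text{number of moves})\cdot r/(4T).$$

Initially $I=r$ and $o\cdot v=0$. We show inductively that $I$ never decreases and that $o\cdot v\le2I$. As long as this holds, the charges total at most $8\kappa ATI\le I/4$, and the last term is at most $I/4$. Therefore $\Phi\ge I/2$.

In a move, (9) applies to $\zeta_j$ and to $\zeta_j-o/2$. The first shows that $I$ does not decrease. The second shows that $o\cdot v$ grows by at most twice the growth of $I$.

When $j$ increases, $\Phi$ changes by $\kappa\Phi+W_j\cdot v$. Here $W_j\cdot v$ is at least $-\kappa r/4$ minus the charge, if there is one. So $I$ grows by at least $\kappa I/2-\kappa r/4\ge\kappa I/4$. This completes the induction.

At $j=N$ we would have $\Phi\ge\frac r2(1+\kappa/4)^N\ge rN^2/4$. This contradicts $\Phi\le Nr\log^2N$. ∎

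**Proof of Theorem 1.** Let $N=\lfloor L\rfloor$. All estimates below are for large $N$. By scaling we may assume $R=2$ and $G=2N^{8T}$, so that $\varepsilon\le e^{-N/2}$. Put

$$V=\big\lceil\sqrt{N/n}\,\log^5N\big\rceil,\qquad J=\big\lfloor N/(V\log^3N)\big\rfloor,\qquad\gamma=40(\log N)/V.$$

Then $\log^5N\le V\le N^{0.6}$. The number $JT$ is at most $N^2$ and at least (10). We describe an adversary for the first $JT$ evaluations. It works in rounds, each lasting at least $T$ evaluations, so $J$ rounds suffice.

The adversary introduces convex 2-Lipschitz functions, with weights specified in Step 6. It answers a point $x$ by an affine function supporting at $x$ the maximum of the weighted functions introduced so far. When possible it repeats the earliest suitable previous answer.

A point of $B(0,2)$ is *safe* if all functions introduced so far are nonpositive there. Step 6 shows that the answers given up to any moment are those of a problem in the class. By Lemma 1, the next step does not increase the distance to any safe point. The argument is thus an induction on the number of evaluations.

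*Step 1. Directions and invariants.* Choose unit vectors $\chi_1,\dots,\chi_{J+1}$ in dimension $O(\log N)$ with $|\chi_j\cdot\chi_k|\le1/4$ for $j\ne k$. Normalized random sign vectors will do. Put

$$e_k=(1,\chi_k)/\sqrt2,\qquad\theta_k=(-1,2\chi_{k+1})/\sqrt5.$$

Then

$$e_k\cdot e_{k+1}\ge3/8,\qquad\theta_k\cdot e_{k+1}\ge0.3,\qquad\theta_k\cdot e_j\le-1/7\quad(j\le k).\tag{11}$$

These unit vectors occupy $O(\log N)$ coordinates of $\mathbf R^n$. The other coordinates span a subspace $X$ of dimension at least $n/2>D$.

Round $k$ has a length $\ell_k=N^{2-2k}$ and an origin $p_k$, with $p_1=0$. Define

$$Z_k=\operatorname{conv}\big(\{p_k+(\ell_k/V)e_k\}\cup B(p_k+\ell_ke_k,\,10\ell_k/N)\big),$$

$$C_k=\{-se_k+v:\ s\ge0,\ v\perp e_k,\ \|v\|\le\gamma s\}.$$

At the start of round $k$ the following will hold.

(I) $Z_k\subset\dots\subset Z_1$, and all points of $Z_k$ are safe.

(II) The latest point lies in $B(p_k,\ell_k/V)$, and all points so far lie in $B(p_k,\ell_k/V)+C_1+\dots+C_{k-1}$.

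They hold for $k=1$. We now describe round $k$. We drop the index $k$, use a prime for the index $k+1$, and write $v_\perp$ for the component of $v$ orthogonal to $e$. Put

$$\omega=\ell/N,\qquad s_i=(\ell/V)(1-1/V)^i,\qquad q_i=p+(s_0+\dots+s_i)e.$$

Then

$$s_{i+1}+\dots+s_j=(V-1)(s_i-s_j).\tag{12}$$

Let $i_1$ be the first index with $Vs_i\le\omega$, and $i_2$ the first with $s_i\le\ell/N^5$. Put $h=s_{i_2}$. Then $i_1<i_2-V$ and $i_2\le5V\log N$.

The round begins with stages $i=0,\dots,i_2$. Stage $i$ introduces a function $\varphi_i$ and lasts until the method presents a point with $\varphi_i\le s_i$. This point, called $u_{i+1}$, is passed to the next stage before it is answered.

*Step 2. Steering.* For $i\le i_1$ let

$$\varphi_i(x)=\tfrac18\|x-q_i\|-e\cdot(x-q_i).$$

These functions increase with $i$, and $q_i\in Z$. Hence $q_i$ is safe throughout stage $i$.

We claim that all points of stage $i$ lie within $20s_i$ of $q_i$. For $i=0$ this follows from (II). Suppose $i<i_1$ and $\delta=\|u_{i+1}-q_i\|\le20s_i$. From $\varphi_i(u_{i+1})\le s_i$ we get

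$$\|u_{i+1}-q_{i+1}\|^2\le\delta^2-\tfrac14\delta s_{i+1}+3s_i^2\le(20s_{i+1})^2.$$

By convexity, the last inequality need only be checked at $\delta=0$ and $\delta=20s_i$. The safety of $q_{i+1}$ now gives the claim for stage $i+1$.

*Step 3. Straight motion.* We use the following observation. Suppose $\|x-z\|\le\|u-z\|$ for all $z=u+be+v$ with $v\perp e$ and $\|v\|\le\sigma$, where $b,\sigma>0$. Taking first $v=0$, and then $v$ opposite to $(x-u)_\perp$, gives

$$\|x-u-be\|\le b,\qquad\|(x-u)_\perp\|\le b^2/(2\sigma).\tag{13}$$

For $i_1<i\le i_2$ let

$$\varphi_i(x)=3s_i-e\cdot(x-u_i),\qquad\sigma_i=s_{i_1+1}+\dots+s_i\le\omega,$$

and write $\varphi=\varphi_{i_1}$. We show inductively that the points $z=u_i+3s_ie+v$, with $v\perp e$ and $\|v\|\le\sigma_i$, are safe in stage $i$. Given this, (13) shows that every point $x$ of the stage satisfies

$$\|x-u_i\|\le6s_i,\qquad\|(x-u_i)_\perp\|\le5s_i^2/\sigma_i.\tag{14}$$

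Since $e\cdot(u_{i+1}-u_i)\ge2s_i$, it also follows that $\varphi(u_{i+1})\le\varphi(u_i)-s_i$.

Assume these facts for the preceding stages. The point $z$ lies within $10\omega$ of $p+\ell e$, so $z\in Z$. Next, $\varphi(u_i)\le s_{i_1}+s_i-\sigma_i$, and therefore

$$\varphi(z)\le s_{i_1}-\tfrac{13}8s_i-\tfrac78\sigma_i\le0.$$

For $i_1<l<i$, (12) gives $\varphi_l(u_i)\le s_{i-1}\le3s_i$, so $\varphi_l(z)\le0$. Finally $\varphi_i(z)=0$. Thus $z$ is safe.

Let $u=u_{i_2+1}$. We have $\varphi(u)\le-\omega/2$ and $\|u-p-\ell e\|\le8\omega$. Consequently

$$B(u,\omega/3)\subset Z,\qquad\varphi\le0\ \text{ on }B(u,\omega/3).\tag{15}$$

The points of this ball with $e\cdot(z-u)\ge h$ are safe. By (12), (14) and Step 2, every point $x$ of the round so far has $e\cdot(x-u)\le4h$.

A *last stage* now introduces the function $10h-e\cdot(x-u)$. By (13), with $b=10h$ and $\sigma=\omega/4$, its points satisfy

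$$\|x-u\|\le20h,\qquad\|(x-u)_\perp\|\le200h^2/\omega.\tag{16}$$

The *record* is the maximum of $4h$ and the previous values of $e\cdot(x-u)$ in this stage. There are two cases.

- One of the next $T$ points exceeds the record by more than $2h/T$. The first such point $\hat x$ is the *trigger*. It is passed to Step 5, and we put $p'=\hat x-(h/T)e$.
- There is no trigger. The round ends after these $T$ points, and we put $p'=u+7he$.

In either case, all points answered in the last stage have $e\cdot(x-u)\le6h$.

*Step 4. The past lies in a narrow cone.* We claim that $p'+C_k$ contains $B(p,\ell/V)$ and all points of the round so far, except the trigger. The ball lies within $2s_0$ of $q_0$, so it may be treated as part of stage $0$.

Let $x$ belong to a stage $i\le i_2-V$. Since $\sum_ls_l/\sigma_l\le1+\log V$, Step 2, (14) and (16) give

$$\|(x-p')_\perp\|\le40s_i+10s_i(1+\log V)+200h^2/\omega\le20s_i\log N,$$

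$$e\cdot(p'-x)\ge s_{i+1}+\dots+s_{i_2}-40s_i\ge Vs_i/2.$$

The ratio of these quantities is at most $\gamma$.

For $i>i_2-V$ we have $s_i\le3h$ and $\sigma_i\ge\omega/2$. So a point $x$ of such a stage, or of the last stage, has $\|(x-p')_\perp\|\le200Vh^2/\omega$. It also has $e\cdot(p'-x)\ge h/T$, by the choice of $p'$. The ratio is at most $200VT/N^4\le\gamma$. This proves the claim.

By (II), every point $x$ so far, except the trigger, now has $x-p'\in C_1+\dots+C_k$. By (11), each vector $v$ in one of these cones satisfies

$$\|\operatorname{proj}_Xv\|\le8\gamma\,\theta\cdot v,\tag{17}$$

and this inequality is preserved by sums.

*Step 5. The trap.* Suppose there is a trigger. For a fixed $v\in X$ and a uniformly random $D$-dimensional subspace $Y\subset X$, the probability that $\|\operatorname{proj}_Yv\|^2>4D\|v\|^2/\dim X$ is at most $e^{-D/2}$ [8]. There are at most $N^2$ earlier points $x$. By (17), we may therefore choose $Y$ so that all of them satisfy

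$$\|\operatorname{proj}_Y(x-p')\|\le24\gamma\sqrt{D/n}\ \theta\cdot(x-p')\le\alpha\,\theta\cdot(x-p').\tag{18}$$

The last inequality holds because $\gamma\sqrt{D/n}=O(N^{-1/2}\log^{-3/2}N)$.

Let $x^1=\hat x,x^2,\dots,x^T$ be the trigger and the points following it. Apply Lemma 3 to $v^i=x^i-p'$. Here $v^1=(h/T)e$, so $r\ge h/(7T)$. Before answering $x^i$, introduce the *trap function* $-b^i\cdot(x-p')$. By (8) and (18), it is nonpositive at every point preceding the trigger.

We check the hypotheses of the lemma. The point $z^*=p'+30he'$ stays safe, by (8), (11) and (15). Hence $\|x^i-z^*\|\le31h$, and $\|v^i\|\le61h\le Nr$.

Let $\zeta$ be as in (9). Then $e\cdot\zeta>0$, and $z^*+N^3h\zeta$ lies in $B(u,\omega/3)$. So this point is safe too. Applying (4) to it gives

$$\zeta\cdot(x^{i+1}-x^i)\ge-\frac{(31h)^2}{2N^3h}\ge-\frac r{4T},$$

which is (9). The round ends with $x^T$.

With or without a trap, the invariants pass to the next round. The set $Z'$ lies in $B(u,\omega/3)$, and by (11) its points have $e\cdot(z-u)\ge10h$. Trap functions are nonpositive on $Z'$ by (8) and (11). With (15), this gives (I). The latest point and all trap points lie within $61h\le\ell'/V$ of $p'$. With Step 4, this gives (II).

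*Step 6. Weights and consistency.* Number the stage functions of all rounds consecutively from $1$, and give the $i$-th the weight $N^{-8i}$. If a trap follows the $i$-th, give its $j$-th function the weight $N^{8(T+1-j-i)}$. All weighted functions are $G$-Lipschitz.

Let $x$ be answered in round $k$. The last function introduced before this answer has value at least $\ell_k/(2N^7)$ at $x$. This follows from the rules ending the stages, or from (7).

A function introduced later is of one of two kinds. If it belongs to a later trap, it is nonpositive at $x$. Otherwise its weight is smaller by a factor of at least $N^8$. In that case it is nonpositive at some point of $Z_k$, and both $x$ and $Z_k$ lie in $B(p_k,2\ell_k)$. Its unweighted value at $x$ is therefore at most $8\ell_k$. In both cases its weighted value is strictly below the value already returned at $x$.

Now list the distinct answers in order of first appearance. Append the pieces of $\delta\|x-z\|_\infty$, with $z$ safe and $\delta>0$ small. This defines a problem in $\mathcal C(n,G,R)$ with a unique maximizer and $\bar w=\max w$, and it reproduces all answers given so far.

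There are at most $6JV\log N\le6N/\log^2N$ stage functions, and $\ell_k\ge N^{-2J}$. Every returned gap is therefore at least $\exp(-O(N/\log N))$, which exceeds $\varepsilon$. ∎

**Proof of Lemma 4.** For $z\in Q$, the integral of $e^{-\|x-a\|^2/2t^2}$ over $z+s(Q-z)$ is nondecreasing in $s>0$. Change variables and differentiate at $s=1$. This gives $\mathbf E\,(x-z)\cdot(x-a)\le nt^2$. The left side equals $(y-z)\cdot(y-a)+\mathbf E\|x-y\|^2$, which proves (i).

Taking $z$ within $t$ of $a$ in (i) gives $\|y-a\|^2\le nt^2+t\|y-a\|$, so $\|y-a\|\le2\sqrt n\,t$. Since $\nabla_aF=(a-y)/t^2$, this proves (ii).

Under a logconcave density, every half-space containing the mean has probability at least $1/e$ [15]. As $-\log(1-1/e)>0.4$, (iii) follows. ∎

**Proof of Lemma 5.** Let the run start at $y_0$. Write its steps as $y_m=y(a^m;Q_m)$, $m=1,\dots,U$, and put $\Delta_m=y_m-a^m$. All $y_m$ lie in $H\cap B(x_*,\rho)$. Since the epoch has not ended, $y_m\notin Q_{m+1}$ for $m<U$. Since $\rho\le h/30$, we have $d\le nt^2/(7\rho)\le t/\Gamma$.

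Suppose that $H'=Q_U\cap B(x_*,2\rho)$ has more than half the volume of $H$. Let $z'+E'\subset H'\subset z'+nE'$ be given by John's theorem. Then $E'\subset nE$ and $\operatorname{vol}E'\ge\frac12n^{-n}\operatorname{vol}E$. In coordinates that make $E$ the unit ball, every semi-axis of $E'$ is therefore at least $\nu=\frac12n^{-2n}$. Hence $z'+\nu E\subset H'$.

Split $\Delta_m=\Delta_m^++\Delta_m^-$ along the long and the short axes of $E$. Apply Lemma 4(i) to the point of $H'$ at distance $\nu\Gamma t$ from $z'$ in the direction $-\Delta_m^+$, or to $z'$ if $\Delta_m^+=0$. This gives

$$\|y_m-z'\|^2\le\|a^m-z'\|^2+2nt^2-2\nu\Gamma t\|\Delta_m^+\|.$$

Also $\|a^m-z'\|^2\le\|y_{m-1}-z'\|^2+7\rho d$, and $7\rho d\le nt^2$. Summing,

$$2\nu\Gamma t\sum_m\|\Delta_m^+\|\le9\rho^2+3nUt^2=(9M^6+3n)Ut^2.$$

Since $y_{m-1},y_m\in H$, we have $\|\Delta_m^-\|\le2nt/\Gamma+d$. With the chosen constants,

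$$\sum_m(\|\Delta_m\|+d)\le\frac{Ut}{100\sqrt n}.\tag{19}$$

Put $F_m=F(y_m;Q_m)$. For $1\le m<U$, let $Q^*$ be the intersection of $Q_m$ with a half-space that contains $Q_{m+1}$ and has $y_m$ on its boundary. If $\|\Delta_m\|\le t$, Lemma 4(ii) and (iii) give

$$F(y_m;Q^*)\ge F_m+0.4-4\sqrt n\,\|\Delta_m\|/t.$$

If $\|\Delta_m\|>t$, this holds simply because $Q^*\subset Q_m$. The segment from $y_m$ to $y_{m+1}$ lies in $Q^*$, so

$$F_{m+1}\ge F(y_{m+1};Q^*)\ge F(y_m;Q^*)-2\sqrt n\,(\|\Delta_{m+1}\|+d)/t.$$

By (19), $F_U-F_1\ge U/4$.

On the other hand, convexity gives $\operatorname{vol}(Q_1\cap B(y_1,s))\le(1+(s/\rho)^n)\operatorname{vol}H$ for every $s>0$. Integrating against $st^{-2}e^{-s^2/2t^2}ds$ yields $e^{-F_1}\le2\operatorname{vol}H$. Contracting $H'$ towards $y_U$ by the factor $t/(3\rho)$ yields $e^{-F_U}\ge e^{-1/2}(t/3\rho)^n\operatorname{vol}H'$. Therefore

$$F_U-F_1\le n\log(3\rho/t)+2\le n\log(3U)+2.$$

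This is less than $U/4$ because $U\ge M^{34}$, a contradiction. ∎

**Proof of Lemma 6.** Call $4nt^2$ the *cost* of a step from $x$ to $y$. By Lemma 4(i),

$$\|y-z\|^2\le\|a-z\|^2+2nt^2\qquad(z\in Q).\tag{20}$$

Since $\|a-x\|=d=4nt^2/h\le h/4$, it follows that

$$\|y-z\|^2\le\|x-z\|^2+4nt^2\qquad(z\in Q,\ \|x-z\|\le h/8).\tag{21}$$

We use induction on the depth of nesting, within any finite part of the execution. The call's own runs cost at most $4n\rho^2/M^3$. By induction, its first $M^2/2$ children together cost no more than this. So it suffices to exclude a further child.

Suppose there is one. Let $x_0,\dots,x_k$, with $k=M^2/2$, be the centres of the first $k+1$ children, and let $r=\rho/M$. Consecutive centres are at least $r$ apart. All points up to $x_k$ lie in $B(x_*,\rho)$, and the steps between the centres cost at most $r^2/9$ in total. Each centre belongs to all earlier sets $Q$. Hence (21) gives

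$$\|x_j-x_l\|^2\le\|x_i-x_l\|^2+r^2/9\qquad(i<j\le l).\tag{22}$$

Taking $j=i+1$ gives $r\le2\|x_i-x_l\|+r/3$, so any two centres are at least $r/3$ apart. Then (22) implies $(x_j-x_i)\cdot(x_l-x_i)\ge0$ for all $j,l>i$.

Fix $i<k$. The unit vectors in the directions $x_l-x_i$, $l>i$, have nonnegative mutual products. By Carathéodory's theorem, every point of their convex hull has norm at least $2\beta$, where $\beta=1/(2\sqrt{n+1})$. The direction of the point of least norm has product at least $2\beta$ with each of them.

Fix a $\beta$-net of the unit sphere with at most $(1+2/\beta)^n$ elements. For each $i<k$, some vector $v$ of the net satisfies $v\cdot(x_l-x_i)\ge\beta r/3$ for all $l>i$. As $v\cdot x$ varies by at most $2\rho$ on the ball, one vector serves at most $6M/\beta$ indices. Thus

$$M^2/2\le12\sqrt{n+1}\,\big(1+4\sqrt{n+1}\big)^nM,$$

which is false for $M=(10n)^{3n}$. ∎

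**Proof of Theorem 2.** By Lemma 6, an epoch costs at most $\eta^2h^2$, its first step included. We claim that each epoch starts at a point $x^0$ within $h/200$ of $p$, and that all its points lie within $h/100$ of $p$.

Consider a step of the epoch, leading to $y$. Let $z_S$ be the point of the current $S$ nearest to $p$, and put $z=p+\eta(z_S-p)$. Then $z\in Q$ and $\|z-p\|\le2\eta h$. By induction, (21) applies to $z$ at this and all earlier steps of the epoch. Therefore

$$\|y-p\|\le\|x^0-z\|+\eta h+\|z-p\|\le h/200+5\eta h=h/100.$$

The next epoch either starts at its own pivot or has $h$ at least doubled. This proves the claim.

In particular, $\operatorname{dist}(x,S)\ge0.99h$ at every step. So every $z\in S$ satisfies $\|a-z\|^2\le\|x-z\|^2-dh$. Since $P\subset S\subset Q$, (20) gives

$$\|y-z\|^2\le\|x-z\|^2-2nt^2\qquad(z\in P),$$

which is the first assertion.

Now consider the execution while all evaluated gaps exceed $\varepsilon$. As $f(0)\le GR$, there are $O(L)$ pivots. Moreover $\varepsilon/G\le h\le R$. A change of pivot multiplies $h$ by at least $0.99$, and every other change of epoch at least doubles it. The number $k_0$ of epochs is therefore $O(L)$.

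At the start of each call put

$$\Psi=-\log\big(\rho^{-n}\operatorname{vol}(Q\cap B(x_*,2\rho))\big).$$

The set $Q$ contains $x_*$. It also contains a ball of radius $\varepsilon/(2G)$ centred at a solution within $R$ of $x_*$. Contracting this ball towards $x_*$ by the factor $\rho/R$ shows that all values of $\Psi$ lie in an interval of length $n\log(4GR/\varepsilon)$.

Compare a call with the next call to start, marking the data of the latter by a prime. If the first call has a child, let $y$ be the last point of its runs and $\tilde Q$ the set $Q$ at that moment. Otherwise let $y=x_*$, and let $\tilde Q$ be the set $Q$ at its start. In both cases $y\in\tilde Q$ and $Q'\subset\tilde Q$.

We have $\rho\le M\rho'$ and $\|x_*'-y\|\le2M\rho'$. Within an epoch this holds because the parent of the new call has radius $M\rho'$ and has not terminated. Between epochs it follows from the claim above. By convexity,

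$$\operatorname{vol}(Q'\cap B(x_*',2\rho'))\le\operatorname{vol}(\tilde Q\cap B(y,4M\rho'))\le(4M\rho'/\rho)^n\operatorname{vol}(\tilde Q\cap B(y,\rho)).$$

Since $B(y,\rho)\subset B(x_*,2\rho)$, this gives $\Psi'\ge\Psi-n\log(4M)$. If the first call has a child, Lemma 5 adds $M^3\log2$ to the right side.

Let $k_1$ be the number of calls with a child. By Lemma 6 there are at most $k_0+k_1M^2/2$ calls in all. Since $n\log(4M)\le M$, summation gives

$$k_1M^3(\log2-\tfrac12)\le n\log(4GR/\varepsilon)+Mk_0.$$

Thus $k_1=O(L)$, and there are $O(M^2L)$ calls. Each makes at most $M^3\Gamma^{4n+4}$ steps in its own runs. The total number of evaluations is $M^{O(n)}L$, as asserted. ∎

## References

[1] S. Agmon, "The relaxation method for linear inequalities", *Canadian Journal of Mathematics* 6 (1954) 382–392.

[2] C.J. Argue, S. Bubeck, M.B. Cohen, A. Gupta and Y.T. Lee, "A nearly-linear bound for chasing nested convex bodies", in: *Proceedings of the 30th ACM–SIAM Symposium on Discrete Algorithms* (2019) pp. 117–122.

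[3] P. Assouad, "Plongements lipschitziens dans $\mathbf R^n$", *Bulletin de la Société Mathématique de France* 111 (1983) 429–448.

[4] M. Blanchard, "Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems", arXiv:2404.06720 (2024).

[5] U. Brännlund, "A generalized subgradient method with relaxation step", *Mathematical Programming* 71 (1995) 207–219.

[6] P.M. Camerini, L. Fratta and F. Maffioli, "On improving relaxation methods by modified gradient techniques", *Mathematical Programming Study* 3 (1975) 26–34.

[7] S. Chubanov, "A strongly polynomial algorithm for linear systems having a binary solution", *Mathematical Programming* 134 (2012) 533–570.

[8] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss", *Random Structures and Algorithms* 22 (2003) 60–65.

[9] N. Devanathan and S. Boyd, "Polyak minorant method for convex optimization", arXiv:2310.07922 (2023).

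[10] J.L. Goffin, "On the non-polynomiality of the relaxation method for systems of linear inequalities", *Mathematical Programming* 22 (1982) 93–103.

[11] M. Held and R.M. Karp, "The traveling-salesman problem and minimum spanning trees: part II", *Mathematical Programming* 1 (1971) 6–25.

[12] F. John, "Extremum problems with inequalities as subsidiary conditions", in: *Studies and essays presented to R. Courant* (Interscience, New York, 1948) pp. 187–204.

[13] K.C. Kiwiel, "The efficiency of subgradient projection methods for convex optimization, parts I and II", *SIAM Journal on Control and Optimization* 34 (1996) 660–697.

[14] C. Lemaréchal, A. Nemirovskii and Y. Nesterov, "New variants of bundle methods", *Mathematical Programming* 69 (1995) 111–147.

[15] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms", *Random Structures and Algorithms* 30 (2007) 307–358.

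[16] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions", *Geometriae Dedicata* 38 (1991) 211–227.

[17] T.S. Motzkin and I.J. Schoenberg, "The relaxation method for linear inequalities", *Canadian Journal of Mathematics* 6 (1954) 393–404.

[18] A.S. Nemirovsky and D.B. Yudin, *Problem complexity and method efficiency in optimization* (Wiley, New York, 1983).

[19] M. Obozov and A. Gasnikov, "Optimal oracle complexity across all dimensions with quadratic work per iteration", arXiv:2612.37288 (2026).

[20] B.T. Polyak, "Minimization of unsmooth functionals", *USSR Computational Mathematics and Mathematical Physics* 9(3) (1969) 14–29.

[21] A. Rahimi and B. Recht, "Random features for large-scale kernel machines", in: *Advances in Neural Information Processing Systems* 20 (2007).
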